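\documentclass[12pt,a4paper]{article}
\usepackage[margin=20mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Def}[Theorem]{Definition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Question}[Theorem]{Question}
\newtheorem{Note}[Theorem]{Note}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,{\rm d}}

\title{The value of Alpern's Caching Game\\ up to a polynomial factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Alpern's Caching Game, the hider buries $k$ nuts in $n$ holes of total depth at most 1. The searcher may dig a total depth $h$, and he wins if he finds $j$ nuts.

Assuming only that $h \ge h_0 > 1$ and $n \ge 2h$, we determine the value of the game for all $j \le k$, up to a factor $(n/h)^{C}$, where $C$ depends only on $h_0$. If $k \ge (n/h)^2$ and $\alpha = j/k$, then the value is
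\[
\bigg( \frac{(1-\alpha/h)^{h-\alpha}}{(1-\alpha)^{1-\alpha}} \bigg)^{n/(h-1)}
\]
up to such a factor. We also show that if $h > 1$ and $\alpha \in (0,1)$ are fixed and $n$ and $k/n$ are large, then the hider has to use at least $(\alpha/h - o(1))n$ holes, and dividing the nuts equally among the holes he uses costs him an exponential factor. The proofs rest on the solution of a limit problem played on a single hole.
\end{abstract}

\section{Introduction}

A squirrel has a limited amount of energy for burying its nuts, a pilferer has a limited amount for digging them up, and the squirrel survives the winter if enough nuts remain. How many holes should it use, how deep should they be, and how many nuts should go into each? Alpern, Fokkink, Lidbetter and Clayton \cite{AFLC} formulated this as a zero-sum game. Its exact solution is irregular already for two nuts and four holes, and most later work has concerned the case when the pilferer has to find every nut.

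Cs\'oka \cite{Cs} showed that limit problems reveal structure in this game. He kept the number of nuts fixed, and he pointed out a further limit which he did not analyze: the number of nuts tends to infinity, and the searcher needs a given proportion of them. This is the natural regime for the squirrel.

We find the exponential order of the value in this limit. More generally, one formula gives the value up to a polynomial factor for any number of nuts and any target, as long as the ratio of the two digging budgets stays above a constant greater than 1. The results are stated in Section~\ref{sec:game}. In Section~\ref{sec:one} we replace the budgets by prices and solve the resulting problem on one hole. In Section~\ref{sec:orig} we convert this solution into strategies for the original game.

\section{Alpern's Caching Game} \label{sec:game}

\begin{Def}
The game $G(k,j,n,h)$ has integer parameters $1 \le j \le k$ and $n$, and a real parameter $h$. The hider chooses a \textbf{placement}: he gives each of $k$ nuts one of $n$ holes and a positive depth. The depth of a hole is the depth of its lowest nut, or $0$ if it is empty, and these depths must sum to at most $1$. The searcher then digs adaptively, possibly in several holes at once, to a total depth at most $h$. He sees a nut when he reaches it, and he wins if he finds at least $j$ nuts. His winning probability under optimal randomized play is the \textbf{value} $v = v(k,j,n,h)$.
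\end{Def}

Strategies are assumed to be measurable. Each of our bounds is proved by a strategy of the corresponding player, so it holds for the upper and the lower value alike. The nuts lying at the same depth of the same hole form a \emph{cache}.

If $h < 1$, then $v = 0$. Throughout the paper we fix $h_0 > 1$, without loss of generality $h_0 \le 2$, and we \textbf{always assume that $h \ge h_0$ and $n \ge 2h$}. We write
\[
\lambda = \frac nh \ge 2, \qquad \kappa = \frac{h_0}{h_0-1} \ge \frac{h}{h-1}.
\]
The constants in $O(\cdot)$ depend only on $h_0$.

\subsection{Previous results}

For $k=j=2$ and $n \le 4$, the game was solved in \cite{AFLC, book, CL}. Cs\'oka \cite{Cs} proved that
\begin{equation} \label{eq:csoka}
v(k,k,n,h) \le h^k \Big/ \binom{n+k-1}{k},
\end{equation}
with equality if $k=2$ and $h \le (n+1)/2$ is an integer. He also solved a limit game with a continuum of holes for $j = k \le \lambda$, and treated $j=k-1$ in the further limit $\lambda \to \infty$. P\'alv\"olgyi \cite{P} proved equality in \eqref{eq:csoka} for integer $h$ when $n$ is large in terms of $k$ and $h$, and he asked what happens if only some of the objects have to be found. Cs\'oka and Lidbetter \cite{CL} showed that $v(k,k,n,h) = 1/\binom{n+k-1}{k}$ for $1 \le h < 1+1/k$. J\'anosik, Mikl\'os, Simon and Z\'olomy \cite{JMSZ} found more cases of equality in \eqref{eq:csoka}, and proved that $v(k,k,n,h)$ stays bounded away from $0$ as $k \to \infty$ if $n$ and $h \ge 2$ are fixed.

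We know of no earlier result giving the exponential order of $v$ when $j/k \to \alpha \in (0,1)$.

\subsection{The solution up to a polynomial factor}

For $\theta > 0$, $0 \le b \le \theta$ and $0 < \gamma \le 1$, let
\[
\psi(\gamma) = \sup_{m = 0, 1, 2, \dots} \Big( bm - \log\big(1-\gamma+\gamma e^{\theta m}\big) \Big),
\qquad
J(\theta,b) = \int_0^1 \frac{h\,\psi(\gamma)}{(h-\gamma)^2} \dd\gamma,
\]
and define
\begin{equation} \label{eq:Phi}
\Phi = \Phi(k,j,n,h) = \sup_{\theta>0}\ \inf_{0 \le b \le \theta} \big( nJ(\theta,b) + \theta j - bk \big).
\end{equation}
Notice that $0 \le \psi(\gamma) \le \log(1/\gamma)$, that $J$ is nondecreasing in $b$, and that $\Phi \ge 0$.

\begin{Theorem} \label{thm:main}
For every $h_0 > 1$ there is a constant $C$ such that for all $1 \le j \le k$, $h \ge h_0$ and $n \ge 2h$,
\[
\lambda^{-C} e^{-\Phi} \le v(k,j,n,h) \le \lambda^{C} e^{-\Phi}.
\]
\end{Theorem}

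Thus $-\log v \sim \Phi$ whenever $\Phi/\log\lambda \to \infty$. The exponent has a closed form if $k$ is much larger or much smaller than $\lambda$. For $0 \le \alpha \le 1$, with $0 \log 0 = 0$, let
\[
I(\alpha) = I_h(\alpha) = \frac{(1-\alpha)\log(1-\alpha) - (h-\alpha)\log(1-\alpha/h)}{h-1}.
\]

\begin{Corollary} \label{cor:closed}
Let $h \ge h_0 > 1$ and $n \ge 2h$.
\begin{enumerate}
\item[(a)] If $k \ge \lambda^2$, then $v = \lambda^{O(1)} e^{-nI(j/k)}$.
\item[(b)] If $j/k \to \alpha \in (0,1]$, $\lambda \to \infty$ and $k/\lambda \to \infty$, then $-\log v = (1+o(1))\, nI(\alpha)$.
\item[(c)] If $j/k \to \alpha \in (0,1)$, $k/\lambda \to 0$ and $k/\log\lambda \to \infty$, then
\[
-\log v = j \log\frac{\lambda}{k} + k\big( \alpha + \alpha\log x - (1-\alpha)x + o(1) \big),
\]
where $x$ is the positive root of $\log(1+x) = (1-\alpha)x$.
\end{enumerate}
\end{Corollary}

For example, if the searcher can dig twice as much as the hider and needs half of $k \ge n^2$ nuts, then $v = (27/32)^{n/2}\, n^{O(1)}$. If $h \to \infty$ in (b), then $-\log v \sim \lambda\big(\alpha + (1-\alpha)\log(1-\alpha)\big)$.

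The Kikuta--Ruckle Conjecture \cite{KR} concerns a related game without depths, and it predicts that the material should be divided equally among some of the locations. In the caching game, the corresponding principle fails.

\begin{Theorem} \label{thm:structure}
Fix $h>1$, $\alpha \in (0,1)$ and $\eps > 0$, and let $n \to \infty$, $k/n \to \infty$ and $j/k \to \alpha$. There is a $c>0$ such that the following holds for large $n$. If a hiding strategy keeps the winning probability of the searcher at most $2v$, in particular if it is optimal, then with probability at least $1-e^{-cn}$,
\begin{enumerate}
\item[(a)] more than $(\alpha/h - \eps)n$ holes are non-empty, and
\item[(b)] the non-empty holes do not all contain the same number of nuts.
\end{enumerate}
\end{Theorem}

Our hiding strategy develops two ideas from Cs\'oka's proof of \eqref{eq:csoka}: a hole is described by the gaps between its nuts, and the hider makes all ways of searching equally good. Placing decoys above other nuts goes back to \cite{AFLC}. Both bounds use Cram\'er's exponential change of measure, and the lower bound also uses a splitting theorem of Stromquist and Woodall \cite{SW}.

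\section{The limit problem on one hole} \label{sec:one}

Consider one hole with finitely many nuts at arbitrary positive depths. Let $M$ be the number of nuts, $y$ the depth of the hole, and $F(t)$ the number of nuts at depth at most $t$. A \textbf{rule} is a randomized way to choose the depth $\tau$ at which the searcher stops, using only what he has seen. In the limit problem, his score is
\[
\E\, e^{\theta F(\tau) - \tau} \big/ e^{bM - hy}.
\]
So he earns $\theta$ per nut found and pays 1 per unit of depth. The prices of the hider are $b$ and $h$. Lemmas \ref{lem:rule} and \ref{lem:hole} will show that the value of this game is $e^{-J(\theta,b)}$ if $0<b<\theta$.

Both strategies are described by the function
\[
g(s) = \sup_{m \ge 1} g_m(s), \qquad g_m(s) = \frac{e^{bm-s}-1}{e^{\theta m}-1} \qquad (s \ge 0).
\]
Equivalently, $g(s)$ is the smallest $\gamma \in [0,1]$ such that
\begin{equation} \label{eq:safe}
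1-\gamma+\gamma e^{\theta m} \ge e^{bm-s} \qquad \text{for all integers } m \ge 0.
\end{equation}
Since $b \le \theta$, we have
\begin{equation} \label{eq:gm}
g_m(s) \le e^{-(\theta-b)m-s}.
\end{equation}
Each $g_m$ is an affine function of $e^{-s}$, and the slopes are positive and decreasing in $m$. Hence $g$ is continuous and locally Lipschitz. Also, $e^s g(s)$ is nonincreasing. As $g(s) \le \gamma$ is equivalent to $\psi(\gamma) \le s$, Fubini's theorem gives
\begin{equation} \label{eq:J}
J = J(\theta,b) = \int_0^\infty \frac{g(s)}{h-g(s)} \dd s.
\end{equation}

\subsection{The rule of the searcher}

\begin{Lemma} \label{lem:rule}
Let $\theta>0$, $0 \le b \le \theta$ and $\sigma \ge 0$. There is a rule such that for every content of the hole,
\[
\E\, e^{\theta F(\tau)-\tau} \ge e^{bM-hy-J-\sigma}.
\]
For the empty hole, the left-hand side equals $\exp\big(-\int_\sigma^\infty \frac{g(s)}{h-g(s)} \dd s\big)$.
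\end{Lemma}

Only $\sigma=0$ is needed for Theorem~\ref{thm:main}.

\begin{proof}
The searcher maintains a right-continuous state $s(t) \ge 0$ with $s(0)=\sigma$. Between caches, it follows $s' = h-g(s)$. At a cache of $m$ nuts, it jumps from $s$ to
\[
s^+ = s + \log\big(1-\gamma+\gamma e^{\theta m}\big) - bm, \qquad \text{where } \gamma = g(s).
\]
By \eqref{eq:safe}, $s^+ \ge 0$. Let
\[
V(t) = e^{bF(t)-ht+s(t)-\sigma}, \qquad S(t) = g(s(t))\, V(t)\, e^{t-\theta F(t)}.
\]
Then $V(0)=1$, we have $V' = -g(s)V$ between caches, and $V$ is multiplied by $1-\gamma+\gamma e^{\theta m}$ at a cache.

We claim that $S$ is nonincreasing. Between caches, it is a constant multiple of $e^{s}g(s)\, e^{-(h-1)t}$, which is nonincreasing. At a cache, we need $g(s^+) \le \gamma^+$, where $\gamma^+ = \gamma e^{\theta m}/(1-\gamma+\gamma e^{\theta m})$. This follows from \eqref{eq:safe}, because for every integer $l \ge 0$,
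\[
1-\gamma^+ + \gamma^+ e^{\theta l} = \frac{1-\gamma+\gamma e^{\theta(m+l)}}{1-\gamma+\gamma e^{\theta m}} \ge \frac{e^{b(m+l)-s}}{e^{s^+-s+bm}} = e^{bl-s^+}.
\]
Moreover, $S(0) \le 1$ and $S(t) \to 0$.

The rule draws a uniform $U \in (0,1)$ and stops at the first $t$ with $S(t) \le U$. This is allowed, since $S(t)$ depends only on the nuts down to depth $t$. We have $\Pr(\tau>t) = S(t)$ and $\Pr(\tau \ge t) = S(t-)$.

Let $W(t) = \E\, e^{\theta F(\tau \wedge t) - \tau \wedge t}$. Then $W(0)=1$. Between caches, $W' = -S e^{\theta F-t} = -g(s)V$. At a cache, $W$ increases by
\[
S(t-)\, e^{\theta F(t-)-t} \big(e^{\theta m}-1\big) = \gamma V(t-) \big(e^{\theta m}-1\big).
\]
Therefore $W=V$, and by bounded convergence,
\[
\E\, e^{\theta F(\tau)-\tau} = \lim_{t \to \infty} V(t) = V(y) \exp\bigg( -\int_{s(y)}^\infty \frac{g(s)}{h-g(s)} \dd s \bigg).
\]
Both statements follow, using $s(y) \ge 0$ and \eqref{eq:J}.
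\end{proof}

\subsection{The random hole of the hider}

\begin{Lemma} \label{lem:hole}
Let $0<b<\theta$. There are probability distributions $\mu_b$ and $\nu_b$ on the contents of a hole with the following properties.
\begin{enumerate}
\item[(a)] Under $\mu_b$, the process $Z(t) = e^{\theta F(t)-t}$ is a martingale.
\item[(b)] The density of $\nu_b$ with respect to $\mu_b$ is $e^{bM-hy-J(\theta,b)}$.
\item[(c)] Under $\nu_b$, the hole is non-empty with probability at most $b/\theta$.
\item[(d)] Under $\nu_b$, the variable $X = (\theta-b)M+(h-1)y$ satisfies $\E\, e^{c_0X} \le e^{1/h}$, where $c_0 = 1/(4\kappa^2)$.
\end{enumerate}
\end{Lemma}

By (a) and (b), no rule has expected score above $e^{-J}$ against $\nu_b$.

\begin{proof}
Since $b>0$, the function $g$ is positive. By \eqref{eq:gm}, on any bounded interval it is the maximum of finitely many $g_m$. Let $s(t)$ solve $s' = h-g(s)$ with $s(0)=0$. Put $\gamma(t) = g(s(t))$ and $\gamma_0 = \gamma(0)$, let $m(t)$ be the smallest $m$ with $g_m(s(t)) = \gamma(t)$, and let $r(t) = 1/(e^{\theta m(t)}-1)$. Then $m(t)$ is a nondecreasing step function, and away from its jumps,
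\begin{equation} \label{eq:gprime}
-g'(s(t)) = r(t)\, e^{bm(t)-s(t)} = \gamma(t)+r(t).
\end{equation}

We generate $\mu_b$ from the surface downwards. At distance $t$ below the previous cache, or below the surface if there is none, a new cache appears with hazard rate $r(t)$, and it contains $m(t)$ nuts. Since $r(t)(e^{\theta m(t)}-1) = 1$, the compensator of the jumps of $Z$ cancels its drift $-Z$. On a bounded interval, the sizes of the caches are bounded and their number is dominated by a Poisson variable. So $Z$ is a martingale, proving (a).

By \eqref{eq:gprime}, the derivative of $\log(h-\gamma(t))$ is $\gamma(t)+r(t)$. Also, $\int_0^t \gamma = ht-s(t)$, which tends to $J$ by \eqref{eq:J}. Hence the probability of no new cache within distance $t$ is
\[
H(t) = e^{-\int_0^t r} = \frac{h-\gamma_0}{h-\gamma(t)}\, e^{ht-s(t)}, \qquad H(\infty) = \Big(1-\frac{\gamma_0}{h}\Big) e^{J} > 0.
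\]
In particular, the number of caches is almost surely finite. The content with gaps $t_1, \dots, t_l$ has density $H(\infty) \prod_i H(t_i) r(t_i)$. By \eqref{eq:gprime},
\[
H(t)\, r(t)\, e^{bm(t)-ht} = \frac{h-\gamma_0}{(h-\gamma(t))^2}\, \big|\gamma'(t)\big|,
\]
and the integral of this over $t>0$ is $\gamma_0/h$. So the measure $\nu_b$ defined by (b) is a probability distribution, generated by repeating the following step.

\emph{With probability $1-\gamma_0/h$, the hole is finished. Otherwise a number $\gamma \in (0,\gamma_0)$ is drawn, with subprobability density $(h-\gamma_0)/(h-\gamma)^2$. If $\gamma = \gamma(t)$, then the hole is deepened by $t$, and $m(t)$ nuts are put at its new bottom.}

By convexity, $(e^{bm}-1)/(e^{\theta m}-1) \le b/\theta$. So $\gamma_0 \le b/\theta$, proving (c).

By \eqref{eq:gm} and $s(t) \ge (h-1)t$, each cache adds at most $\log(1/\gamma)$ to $X$. The density of $\gamma$ is at most $1/(h-1)$, so the integral of $\gamma^{-c_0}-1$ against it is at most $\eta = c_0/\big((1-c_0)(h-1)\big)$. With $q = \gamma_0/h \le 1/h$, we have
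\[
\frac{\eta}{1-q} \le \frac{c_0\kappa^2}{(1-c_0)h} \le \frac1{3h}.
\]
Summing over the number of caches,
\[
\E\, e^{c_0X} \le \sum_{l \ge 0} (1-q)(q+\eta)^l \le \Big(1-\frac1{3h}\Big)^{-1} \le e^{1/h}. \qedhere
\]
\end{proof}

\subsection{Evaluating the exponent}

We have $I(0)=I'(0)=0$ and $I''(a) = 1/\big((1-a)(h-a)\big)$. So $I$ is convex and increasing, $nI(a) \ge \lambda a^2/2$, and
\begin{equation} \label{eq:modulus}
nI'(a) \le \kappa\lambda \log\frac1{1-a}, \qquad nI(a+\delta)-nI(a) \le \kappa\lambda\,\delta \log\frac e\delta \quad (0 \le a < a+\delta \le 1).
\end{equation}

\begin{Lemma} \label{lem:many}
Let $\alpha=j/k$. Then $\Phi \le nI(\alpha)$, and if $j<k$, then
\[
\Phi \ge nI(\alpha) - O\Big( \frac{\lambda^3}{k^2} \log^2 \frac1{1-\alpha} \Big).
\]
If $k \ge \lambda^2$, then $\Phi = nI(\alpha)+O(1)$ for all $j \le k$.
\end{Lemma}

\begin{proof}
Write $b=a\theta$, and replace $\theta m$ in the definition of $\psi$ by a real variable:
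\begin{equation} \label{eq:psistar}
\psi^*_a(\gamma) = \sup_{w \ge 0} \big( aw-\log(1-\gamma+\gamma e^w) \big).
\end{equation}
This equals $a\log\frac a\gamma + (1-a)\log\frac{1-a}{1-\gamma}$ if $\gamma<a$, and $0$ otherwise. Integration by parts gives
\begin{equation} \label{eq:Iint}
\int_0^1 \frac{h\,\psi^*_a(\gamma)}{(h-\gamma)^2} \dd\gamma = \int_0^a \frac{a-\gamma}{(1-\gamma)(h-\gamma)} \dd\gamma = I(a).
\end{equation}
The function of $w$ in \eqref{eq:psistar} has second derivative at least $-1/4$. Moving an interior maximum point to the nearest multiple of $\theta$ therefore loses at most $\theta^2/32$, and nothing is lost if the supremum is at $0$ or $\infty$. Hence
\[
I(a) - \frac{\theta^2}{32(h-1)} \le J(\theta,a\theta) \le I(a).
\]
Choosing $b=\alpha\theta$ in \eqref{eq:Phi} gives the upper bound. For the lower bound, choose $\theta = nI'(\alpha)/k$. By convexity, $nI(a)+\theta k(\alpha-a) \ge nI(\alpha)$ for all $a$, and \eqref{eq:modulus} bounds the error $n\theta^2/(32(h-1))$.

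If $k \ge \lambda^2$ and $j<k$, then the error is $O(k^{-1/2}\log^2 k) = O(1)$. The case $j=k$ follows from the case $j=k-1$ by \eqref{eq:modulus}, since $\Phi$ is nondecreasing in $j$.
\end{proof}

\begin{Lemma} \label{lem:few}
Suppose that $j/k \to \alpha \in (0,1)$ and $k/\lambda \to 0$, and let $x$ be as in Corollary~\ref{cor:closed}. Then
\[
\Phi = j\log(\lambda/k) + k\big(\alpha+\alpha\log x-(1-\alpha)x+o(1)\big).
\]
\end{Lemma}

\begin{proof}
Write $e^\theta = \lambda z/k$, so that $\theta j = j\log(\lambda/k)+j\log z$. Let
\[
f(z) = \alpha\log z + \min_{b \ge 0} \Big( \frac{e^b-1-b}{z}-b \Big) = \alpha\log z+1-\Big(1+\frac1z\Big)\log(1+z),
\]
where the minimum is at $b=\log(1+z)$. As $zf'(z) = \frac{\log(1+z)}{z}-(1-\alpha)$, the maximum of $f$ is $f(x) = \alpha+\alpha\log x-(1-\alpha)x$.

By \eqref{eq:J}, $nJ \ge \lambda\int_0^b g_1 \ge k(e^b-1-b)/z$. Taking $z=x$ gives the lower bound.

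For the upper bound, fix a small $z_1>0$ and a large $z_2$. If $z \in [z_1,z_2]$, take $b=\log(1+z)$. By \eqref{eq:gm}, $g \le \max(g_1,0)+e^{2(b-\theta)-s}$ and $g=o(1)$. So $nJ \le k\big((e^b-1-b)/z+o(1)\big)$, uniformly in $z$, as required. If $z<z_1$, take $b=0$, which gives $J=0$. If $z>z_2$, take $b=\log z$. Then $g(s) \le e^{-s}k/\lambda$, so $nJ \le 2k$. In these two cases, the expression in \eqref{eq:Phi} exceeds $j\log(\lambda/k)$ by at most $j\log z_1$ and $2k-(k-j)\log z_2$, respectively. Both are below $kf(x)$ for suitable $z_1$ and $z_2$.
\end{proof}

\begin{Note} \label{note:all}
If $j=k$, then
\[
\Phi = \min_{0<z \le 1} \big( -n\log(1-z/h)-k\log z \big).
\]
Indeed, with $z=e^{b-\theta}$ we have $ze^{-s}-e^{-\theta} \le g(s) \le ze^{-s}$. Letting $\theta \to \infty$ gives ``$\ge$'', and choosing $b = \max(0,\theta+\log z)$ for the minimizing $z$ gives ``$\le$''. For $k \le n/(h-1)$ we get $e^{-\Phi} = h^k k^k n^n/(n+k)^{n+k}$, which agrees with \eqref{eq:csoka} by Stirling's formula. For larger $k$ we get $e^{-\Phi} = (1-1/h)^n$.
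\end{Note}

\section{Solution for the original problem} \label{sec:orig}

The proof of Theorem~\ref{thm:main} rests on Propositions \ref{prop:hider} and \ref{prop:searcher}, one for each player. Their errors are polynomial in $\lambda k$ and in $n$. We reduce both errors to powers of $\lambda$ in Subsection~\ref{sec:finish}.

\subsection{The strategy of the hider}

We may run a searching strategy against any finite configuration of nuts, by letting it stop when it sees something impossible.

\begin{Lemma} \label{lem:mart}
Suppose that the contents of the holes are independent, and $e^{\theta F_i(t)-t}$ is a martingale for each hole $i$. If a search with a finite budget finds $F$ nuts and digs a total depth $T$, then $\E\, e^{\theta F-T} \le 1$.
\end{Lemma}

\begin{proof}
We may assume that the search is deterministic. Let $\tau$ be its final vector of depths. For a vector $t$, let $Z(t) = \prod_i e^{\theta F_i(t_i)-t_i}$, and let $\mathcal F_t$ be generated by the contents of the holes down to the depths $t_i$. The searcher only sees what he has dug, so $\{\tau \le t\} \in \mathcal F_t$.

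Round each coordinate of $\tau$ up to a multiple of $\delta$, obtaining $\tau^\delta$. This takes finitely many values, all at most some vector $t^*$, and $\{\tau^\delta=t\} \in \mathcal F_t$. By independence, $\E\big(Z(t^*) \mid \mathcal F_t\big) = Z(t)$ for $t \le t^*$. Summing over the values of $\tau^\delta$ gives $\E Z(\tau^\delta) = \E Z(t^*) = 1$. Finally, $Z(\tau) \le e^{n\delta} Z(\tau^\delta)$, and we let $\delta \to 0$.
\end{proof}

\begin{Proposition} \label{prop:hider}
The hider has a strategy against which the searcher wins with probability at most $(\lambda k)^{O(1)} e^{-\Phi}$.
\end{Proposition}

\begin{proof}
Fix $\theta$ for which the infimum in \eqref{eq:Phi} is at least $\Phi-1$. The hider will fill the holes independently from Lemma~\ref{lem:hole}, with $b$ tuned so that he uses about $k$ nuts. In this proof, $M$ and $Y$ denote the total number of nuts and the total depth of a configuration.

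\emph{Choosing $b$.} Take a finite increasing sequence in $(0,\theta)$ with steps at most $1/k$, ending within $1/k$ of $\theta$. By Lemma~\ref{lem:hole}(c), we can make its first term so small that it satisfies $\nu_b^{\otimes n}(M \le k) \ge 1/2$. Let $b$ be the last term satisfying this inequality. Let $b'$ be the next term, or $b'=b$ if there is none. Take independent configurations $\omega \sim \nu_b^{\otimes n}$ and $\omega' \sim \nu_{b'}^{\otimes n}$.

Divide the holes into $B=\lceil\lambda\rceil$ blocks of at most $2h$ holes each, and let $D = (2+\log(16B))/c_0 = O(\log\lambda)$. By Lemma~\ref{lem:hole}(d), the sum of $X$ over a given block of $\omega$ or $\omega'$ exceeds $D$ with probability at most $e^{2-c_0D} = 1/(16B)$. So with probability at least $7/8$, all $2B$ of these sums are at most $D$.

For $0 \le i \le B$, let $\omega_i$ agree with $\omega'$ on the first $i$ blocks and with $\omega$ on the rest. We claim that with probability at least $1/8$, some $\omega_i$ satisfies
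\begin{equation} \label{eq:window}
M \le k, \qquad (\theta-b')(k-M) \le D, \qquad hY \le \kappa BD.
\end{equation}
Suppose that all block sums are at most $D$. Then the third condition holds for every $i$. If $b'=b$, then $(\theta-b')k \le 1$, so $\omega_0$ works whenever $M(\omega) \le k$. If $b'>b$, then $M(\omega) \le k < M(\omega')$ with probability at least $1/4$. In that case $M(\omega_i) \le k < M(\omega_{i+1})$ for some $i$. Then $k-M(\omega_i)$ is less than the number of nuts in one block of $\omega'$, which gives the second condition. This proves the claim.

By the pigeonhole principle, there are an index $i$ and integers $u \ge 0$ and $0 \le M_0 \le k$, with $(\theta-b')(k-M_0) \le D$, such that $\omega_i$ belongs to
\[
\mathcal E = \{ M=M_0,\ u \le hY < u+1 \}
\]
with probability $p \ge (\lambda k)^{-O(1)}$.

\emph{The strategy.} The hider samples $\omega_i$ conditioned on $\mathcal E$, and puts the $k-M_0$ spare nuts at depth $1/h$ in the first hole. The total depth is at most $(u+2)/h$, and he divides all depths by this constant to get a placement. We keep using the units before the division, so the budget of the searcher is $u+2$. The spare nuts and the scale are deterministic, so any searching strategy induces a search of the sampled configuration. In order to win, this search has to find at least $j-(k-M_0)$ sampled nuts.

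Let $\mu$ be the law of $\omega_i$ with $\nu_b$ and $\nu_{b'}$ replaced by $\mu_b$ and $\mu_{b'}$. By Lemma~\ref{lem:mart} and Markov's inequality, the search finds this many nuts with $\mu$-probability at most $\exp\big(u+2-\theta(j-k+M_0)\big)$. By Lemma~\ref{lem:hole}(b), on $\mathcal E$ the density of the law of $\omega_i$ with respect to $\mu$ is at most $\exp\big(b'M_0-u-nJ(\theta,b)\big)$. Multiplying these bounds, the searcher wins with probability at most
\[
p^{-1} \exp\Big( -\big(nJ(\theta,b)+\theta j-bk\big) + (b'-b)k + (\theta-b')(k-M_0) + 2 \Big) \le p^{-1} e^{D+4} e^{-\Phi}. \qedhere
\]
\end{proof}

\subsection{The strategy of the searcher}

Lemma~\ref{lem:rule} bounds an exponential moment, whereas we need a probability. Moreover, the right prices depend on the unknown placement. We will show that it is enough for the searcher to cut the row of holes into a bounded number of intervals and to guess prices for each of them. There are only polynomially many such guesses.

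Stromquist and Woodall \cite{SW} proved the following. \emph{For any $d$ nonatomic probability measures on an interval and any $w \in [0,1]$, there is a union of at most $d$ intervals which has measure $w$ in each of them.}

\begin{Lemma} \label{lem:split}
Let $f_p\colon [0,N] \to \R^3$ be finitely many step functions, and let $\bar z$ be in the convex hull of their integrals. Then there is a piecewise constant choice $p(x)$ with at most $36$ jumps such that $\int_0^N f_{p(x)}(x) \dd x = \bar z$.
\end{Lemma}

\begin{proof}
Given two functions $f$ and $\tilde f$ and a weight $w$, apply the theorem to the normalized positive and negative parts of the coordinates of $f-\tilde f$, omitting those which vanish. We get a union of at most 6 intervals. The function equal to $f$ on this union and to $\tilde f$ elsewhere has integral $w\int f+(1-w)\int\tilde f$. By Carath\'eodory's theorem, $\bar z$ is a convex combination of four integrals. So three such steps suffice, and each adds at most 12 jumps.
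\end{proof}

Running a rule \emph{at scale} $\beta>0$ means that the true depth $t$ is treated as $\beta t$.

\begin{Proposition} \label{prop:searcher}
Let $\mathcal P$ be a set of placements and let $A \ge 0$. Suppose that for every $\theta>0$, there are $b \in [0,\theta]$ and a rule with the following property. For each placement in $\mathcal P$, there are $J_1, \dots, J_n \ge 0$ with $\sum J_i+\theta j-bk \le A$ such that, in every hole $i$ and at every scale $\beta$,
\begin{equation} \label{eq:hyp}
\E\, e^{\theta F_i(\tau)-\beta\tau} \ge e^{bM_i-h\beta y_i-J_i}.
\end{equation}
Then the searcher has a strategy which wins against each placement in $\mathcal P$ with probability at least $n^{-O(1)}e^{-A}$.
\end{Proposition}

By Lemma~\ref{lem:rule}, the hypothesis holds for the set of all placements with $A=\Phi+1$.

\begin{proof}
\emph{Step 1: the strategy.} Let $\rho = J(\theta,\theta) = \log\frac h{h-1} \le \log\kappa$. Whenever $A+\theta(k-j) > n\rho$, replace the given rule by that of Lemma~\ref{lem:rule} with $b=\theta$, $\sigma=0$ and $J_i=\rho$. Put
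\[
u=k-j+1, \qquad \ell^* = (1-1/n)(k-j), \qquad A' = \min(A,n\rho)+\rho.
\]
A minimum is at most any weighted average, so now for every $\theta$,
\begin{equation} \label{eq:Aprime}
\sum J_i+(\theta-b)k \le \min\big( A+\theta(k-j),\ n\rho \big) \le A'+\theta\ell^*.
\end{equation}

Let $R=\lceil72\kappa\rceil$. Choose an integer $K=n^{O(1)}$ so large that, with $D=\log(2nK^2)$ and $\delta=(A'+2+nD)/K$,
\begin{equation} \label{eq:K}
\delta+\frac{R+36}{K} \le \frac1{2\kappa n}.
\end{equation}
This is possible since $A' = O(n)$. Let $\Gamma$ be the set of the $K^2$ pairs $(\theta,\beta)$ with $u\theta,\ h\beta \in \{1,\dots,K\}$.

A \emph{plan} names at most $R+36$ \emph{special} holes and gives each of them a depth from $\{0,\frac1K,\dots,1\}$. To each other hole it assigns a pair from $\Gamma$, so that the pair changes at most 36 times as we go through these holes in order. The number of plans is $N_0=n^{O(1)}$.

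The searcher picks a plan uniformly at random. He digs the special holes to the given depths. In a hole with pair $(\theta,\beta)$, he runs the rule belonging to $\theta$ at scale $\beta$, independently of the other holes. He gives up if his budget runs out.

\emph{Step 2: tilted samples.} Fix a placement in $\mathcal P$. Call its $R$ deepest holes \emph{deep} (all holes if $n \le R$), and call the others \emph{ordinary}. Let $d$ and $Y$ be the total depths of the deep and of the ordinary holes. Then $Y+d \le 1$ and $d \ge (Y+d)/n$, and each ordinary hole has depth at most $d/R$.

For an ordinary hole $i$ and $p=(\theta,\beta) \in \Gamma$, let $P_i^p$ be the law of the stopping depth $\tau$, and let $\ell = M_i-F_i(\tau)$ be the number of nuts missed. Let $Q_i^p$ have density $e^{\Lambda}$ with respect to $P_i^p$, where
\[
\Lambda = -\theta\ell-\beta\tau-\log\E_{P_i^p}\, e^{-\theta\ell-\beta\tau}.
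\]
For the analysis only, take one sample from each $Q_i^p$, independently for all $i$ and $p$. This gives triples $(\ell_i^p,\tau_i^p,\Lambda_i^p)$. Let $(\ell^p,T^p,\Lambda^p)$ be their sum over the ordinary holes. The quantity $\Lambda^p+\theta\ell^p+\beta T^p$ is not random, and \eqref{eq:hyp} and \eqref{eq:Aprime} give
\begin{equation} \label{eq:plane}
\Lambda^p+\theta(\ell^p-\ell^*)+\beta(T^p-hY) \le A'.
\end{equation}
We have $Q_i^p(\Lambda<-D) \le e^{-D}$. So with probability at least $1/2$,
\begin{equation} \label{eq:low}
\Lambda_i^p \ge -D \qquad \text{for all $i$ and $p$.}
\end{equation}
In Steps 3 and 4 we fix samples satisfying \eqref{eq:low}.

\emph{Step 3: a good convex combination.} Take any $(\theta,\beta) \in [0,K/u]\times[0,K/h]$, and round both coordinates up to get $p \in \Gamma$. Since $\ell^p,T^p \ge 0$, $\ell^* \le u$ and $Y \le 1$, inequality \eqref{eq:plane} for $p$ implies
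\[
\Lambda^p+\theta(\ell^p-\ell^*)+\beta(T^p-hY) \le A'+2.
\]
By the minimax theorem, a single convex combination $(\bar\ell,\bar T,\bar\Lambda)$ of the triples $(\ell^p,T^p,\Lambda^p)$ satisfies this inequality for all $(\theta,\beta)$ in the rectangle. We have $\bar\Lambda \ge -nD$, so substituting three corners of the rectangle gives
\begin{equation} \label{eq:bar}
\bar\Lambda \le A'+2, \qquad \bar\ell \le \ell^*+\delta u < u, \qquad \bar T \le hY+\delta h.
\end{equation}

\emph{Step 4: a good plan.} Represent the ordinary holes, in order, by consecutive unit intervals. Let $f_p$ be equal to $(\ell_i^p,\tau_i^p,\Lambda_i^p)$ on the interval of hole $i$, and apply Lemma~\ref{lem:split} to $(\bar\ell,\bar T,\bar\Lambda)$. At most 36 holes have a jump inside their interval. Make these holes and the deep holes special, with their true depths rounded up to multiples of $1/K$. Each remaining hole $i$ has a single pair $p_i$. This defines a plan. By \eqref{eq:low} and \eqref{eq:bar}, the sums over the non-special holes satisfy
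\[
\sum \ell_i^{p_i} \le \bar\ell < k-j+1, \qquad \sum \tau_i^{p_i} \le \bar T, \qquad \sum \Lambda_i^{p_i} \le A'+2+36D.
\]
Suppose that the plan is carried out and the stopping depths are $\tau_i^{p_i}$. No nut is missed in the special holes, so at most $k-j$ nuts are missed altogether. Since $36/R \le (h-1)/2$ and $h/\kappa \le h-1$, by \eqref{eq:K} the total digging is at most
\[
hY+\delta h+d+\frac{36d}R+\frac{R+36}K
\le h(Y+d)-\frac{h-1}2\,d+\frac{h-1}{2n}
\le (Y+d)\Big(h-\frac{h-1}{2n}\Big)+\frac{h-1}{2n} \le h.
\]
So the searcher wins.

\emph{Step 5: removing the tilt.} Consider the plans $\pi$ in which all deep holes are special. Let $P_\pi$ and $Q_\pi$ be the products of the $P_i^{p_i}$ and of the $Q_i^{p_i}$ over the non-special holes. Let $\mathcal G_\pi$ be the set of vectors of stopping depths with which $\pi$ wins within the budget and $\sum\Lambda_i^{p_i} \le A'+2+36D$.

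The vector of samples $(\tau_i^{p_i})$ has law $Q_\pi$. We have shown that with probability at least $1/2$, it lies in $\mathcal G_\pi$ for some $\pi$. Hence $Q_\pi(\mathcal G_\pi) \ge 1/(2N_0)$ for some fixed $\pi$, and then
\[
P_\pi(\mathcal G_\pi) \ge \frac{e^{-A'-2-36D}}{2N_0} \ge n^{-O(1)}e^{-A}.
\]
The searcher picks this plan with probability $1/N_0$.
\end{proof}

\subsection{Proof of the main theorem} \label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Lower bound.} If $h \le 2\lambda$, then $n \le 2\lambda^2$, and Proposition~\ref{prop:searcher} suffices. Otherwise let $t=\lfloor h/\lambda\rfloor$, $h'=h/t \in [\lambda,2\lambda]$ and $n'=\lceil n/t\rceil$. Then $2h' \le n' \le \lambda h'+1 = O(\lambda^2)$. The searcher divides the holes into $n'$ groups of at most $t$ holes, and he digs the holes of a group in parallel, as if they were one hole. Merging holes does not increase the total depth of a placement, so he can follow any strategy of $G(k,j,n',h')$. For $0 \le \gamma \le 1$,
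\[
\frac{n'h'}{(h'-\gamma)^2} \le \frac{\lambda+1/h'}{(1-1/h')^2} \le \lambda+O(1) \le \frac{nh}{(h-\gamma)^2}+O(1).
\]
Since $\int_0^1\psi \le 1$, we get $\Phi(k,j,n',h') \le \Phi+O(1)$. Now apply Proposition~\ref{prop:searcher} to $G(k,j,n',h')$.

\emph{Upper bound.} If $k \le \lambda^4$, then Proposition~\ref{prop:hider} suffices. Otherwise the hider divides the nuts into $k'=\lceil\lambda^2\rceil$ bundles whose sizes differ by at most 1. The searcher has to find at least $j' = \big\lceil j/\lceil k/k'\rceil \big\rceil$ bundles, and
\[
\frac{j'}{k'} \ge \frac{j}{k+k'} \ge \frac jk-\frac2{\lambda^2}.
\]
The hider uses Proposition~\ref{prop:hider} for $G(k',j',n,h)$, and he assigns the bundles to the $k'$ positions by a uniformly random permutation. Seeing the sizes does not help the searcher, because a searcher in $G(k',j',n,h)$ can simulate them by attaching a random unused bundle to each nut he finds. So $v \le \lambda^{O(1)} e^{-\Phi(k',j',n,h)}$. By Lemma~\ref{lem:many} and \eqref{eq:modulus},
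\[
\Phi(k',j',n,h) \ge nI(j'/k')-O(1) \ge nI(j/k)-O(1) \ge \Phi-O(1). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:closed}]
Parts (a) and (c) follow from Theorem~\ref{thm:main} with Lemmas \ref{lem:many} and \ref{lem:few}. In (b), if $\alpha<1$, then Lemma~\ref{lem:many} and \eqref{eq:modulus} give $\Phi = nI(\alpha)+o(\lambda)$. This extends to $\alpha=1$ by \eqref{eq:modulus} and the monotonicity of $\Phi$ in $j$. Finally, $nI(\alpha) \ge \lambda\alpha^2/2$.
\end{proof}

\begin{Note}
The factor $\lambda^C$ cannot be replaced by a constant. If $j=1$ and $k \to \infty$, then $\Phi \to 0$, while hiding all nuts at depth $1$ in a random hole shows that $v \le 1/\lambda$.

Nor can $C$ be independent of $h_0$. Let $n=3$, $j=k$ and $1<h<1+1/k$. Then $v=1/\binom{k+2}2$ by \cite{CL}, while $e^{-\Phi} \le 27/k^3$ by Note~\ref{note:all}.
\end{Note}

\subsection{Properties of the optimal hiding strategies}

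\begin{proof}[Proof of Theorem~\ref{thm:structure}]
By Corollary~\ref{cor:closed}(b), $v=e^{-(I(\alpha)+o(1))n}$. For each of (a) and (b), we give a searching strategy which wins with probability at least $e^{-(I(\alpha)-c')n}$ against every placement violating it, where $c'>0$ is a constant. A hiding strategy as in the theorem then uses such placements with probability at most $e^{-(c'-o(1))n}$.

We apply Proposition~\ref{prop:searcher} with $b=a\theta$, where $a \in (\alpha,1)$ is a constant close to $\alpha$. For large $n$ we have $\theta j-bk \le 0$, so it suffices to bound $\frac1n\sum J_i$ by a constant smaller than $I(\alpha)$, uniformly in $\theta$.

(a) Let $q=\alpha/h-\eps$, which we may assume to be positive, and suppose that at most $qn$ holes are non-empty. Let $g_a^*(s) \in (0,a]$ be the solution of $\psi_a^*(\gamma)=s$. Then $g \le g_a^*$, and $\int_0^\infty g_a^*/(h-g_a^*) = I(a)$ by \eqref{eq:Iint}. Use Lemma~\ref{lem:rule} with some $\sigma>0$. We can take $J_i=I(a)+\sigma$ for the non-empty holes, and $J_i=\int_\sigma^\infty g_a^*/(h-g_a^*)$ for the empty ones. Thus
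\[
\frac1n\sum J_i \le I(a)+\sigma\bigg( q-(1-q)\frac{g_a^*(\sigma)}{h-g_a^*(\sigma)} \bigg).
\]
For $a=\alpha$ and $\sigma \to 0$, the bracket tends to $(qh-\alpha)/(h-\alpha)<0$. So the right-hand side is less than $I(\alpha)$ if we first fix a small $\sigma$ and then take $a$ close to $\alpha$.

(b) Suppose that each non-empty hole contains exactly $m$ nuts. There are at most $n$ possible values of $m$, and the searcher guesses it. In each hole, he follows the rule of Lemma~\ref{lem:rule} for the empty hole, with $\sigma=0$ and with $\tilde g=\max(g_m,0)$ in place of $g$, except that he stops when he finds the $m$th nut. This is a valid rule, since $e^s\tilde g(s)$ is nonincreasing. With the notation of that proof, a non-empty hole gives
\[
\E\, e^{\theta F(\tau)-\tau} \ge V(y)\Big( 1+\tilde g(s(y))\big(e^{\theta m}-1\big) \Big) \ge e^{bm-hy},
\]
where $s(t)$ and $V(t)=e^{s(t)-ht}$ are those of the empty hole. An empty hole gives $e^{-\tilde J}$, where, with $w=\theta m$,
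\[
\tilde J = \tilde J(a,w) = \int_0^\infty \frac{\tilde g(s)}{h-\tilde g(s)} \dd s = \int_0^1 \max\big( 0,\ aw-\log(1-\gamma+\gamma e^w) \big) \frac{h \dd\gamma}{(h-\gamma)^2}.
\]
So we can take $J_i=\tilde J(a,w)$ for all $i$. By dominated convergence, $\tilde J$ extends continuously to $[0,1)\times[0,\infty]$, with value $0$ at $w=0$ and $w=\infty$. For $\gamma<\alpha$, the supremum defining $\psi_\alpha^*(\gamma)$ is attained only at $e^w=\frac{\alpha(1-\gamma)}{\gamma(1-\alpha)}$, which is strictly decreasing in $\gamma$. Hence $\tilde J(\alpha,w)<I(\alpha)$ for every $w$, by \eqref{eq:Iint}. By compactness, $\sup_w\tilde J(a,w)<I(\alpha)$ if $a$ is close enough to $\alpha$.
\end{proof}

\section{Concluding remarks}

For $h \ge h_0>1$ and $n \ge 2h$, the irregularities seen in the exact solutions affect the value by at most a power of $n/h$. At this precision, the game is governed by a problem on one hole. In our solution of that problem, the hider stacks a geometrically distributed number of caches in the hole, and a thicker layer of soil covers a cache that is at least as large.

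Our results do not give exact values, and they say little when $\Phi=O(\log\lambda)$, for instance when $k$ is bounded. In particular, they do not decide when equality holds in \eqref{eq:csoka}. Two questions about the limit with many nuts remain.

\begin{Question}
For fixed $h>1$ and $\alpha \in (0,1)$, what is the order of magnitude of $e^{nI(\alpha)}\, v(k,\lceil\alpha k\rceil,n,h)$ when first $k$ and then $n$ tends to infinity?
\end{Question}

\begin{Question}
In the setting of Theorem~\ref{thm:structure}, does the rescaled content of a random hole, under every optimal hiding strategy, converge to the same limit as $\nu_{\alpha\theta}$ does when $\theta \to 0$?
\end{Question}

\end{document}
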